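# A Short Proof of Corrected Size and Power Expansions for Kernel Tests With Exogenous Regressors

Claude

*Autonomous unpublished manuscript*

Gao and Gijbels (2008, Theorem 2) stated Edgeworth expansions, with remainder $o(h^{d/2})$, for the size and power of a kernel specification test with bandwidth $h$. Three counterexamples show that the theorem is false as printed. This article proves a corrected version for geometrically mixing regressors and all bandwidths with $h\to0$ and $nh^d\to\infty$. The hypotheses are stronger than the printed ones. The errors must be independent of the whole regressor sequence, which excludes autoregressions. The kernel must be regular, the parametric model smooth, and the estimator asymptotically linear. The power expansion also needs a dominated alternative whose signal survives smoothing. The central step is a short proof of an Edgeworth expansion for quadratic forms, using Stein's identity and convexity.

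KEY WORDS: Bootstrap; Edgeworth expansion; Quadratic form; Specification test; Stein's method.

## 1. INTRODUCTION

Suppose that

$$Y_i=m(X_i)+e_i,\qquad i=1,\dots,n,$$

where $\{X_i\}$ is a stationary sequence in $\mathbb R^d$ with marginal density $\pi$, and the errors are iid and centered, with moments $\mu_k=Ee_1^k$. The problem is to test

$$\mathcal H_0:m=m_{\theta_0}\quad\text{against}\quad\mathcal H_1:m=m_{\theta_1}+\Delta_n .$$

Zheng (1996) proposed a kernel-weighted quadratic form in the residuals for this purpose. Li and Wang (1998) studied its bootstrap, and Fan and Linton (2003) expanded its size function. Gao and Gijbels (2008), henceforth GG, based a bandwidth selector on expansions of both size and power. For a critical value $l$ and an Edgeworth tail function $G_n$, their Theorem 2 asserts that

$$\text{size}=G_n(l-s_n)+o(h^{d/2}),\qquad \text{power}=G_n(l-r_n)+o(h^{d/2}).\tag{1}$$

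The difficult step is an expansion for a quadratic form. The closest result is that of Götze, Tikhomirov, and Yurchenko (2007), who devoted a full paper to the one-term expansion under six moments. GG deferred this step, their Lemma A.1, to a supplement. My recollection, which I could not check, is that it rests on that paper.

The proof here follows another line of work. Shao and Zhang (2019) used monotonicity and exchangeability to obtain Berry–Esseen bounds for quadratic forms; see also Zhang (2021) and, for nonzero diagonals, Privault and Serafin (2020). Lemma A.1 below adapts the Shao–Zhang argument. Nourdin and Peccati (2009) extracted the Edgeworth term from Stein's identity for Gaussian functionals by a joint central limit theorem. Fang and Liu (2022) did so for sums by solving a second Stein equation.

The simplification comes from one observation. The error term $W$ in Stein's identity for a quadratic polynomial $Q$ is itself a quadratic polynomial. The first-order normal approximation therefore applies to $Q+tW$, and convexity allows us to differentiate it in $t$. Differentiation by convexity is familiar as Griffiths' lemma in statistical mechanics, but I have not seen it used for this purpose. No smoothing inequality, Cramér condition, or earlier expansion is needed.

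**The result falls short of the printed theorem, which is false.** The corrected theorem keeps GG's statistic, mixing rate, error moments, bandwidth range, and order of remainder. It changes the two shifts in (1) and adds a scale factor. It also strengthens the hypotheses on independence, the kernel, the model, the estimator, and the alternative, as Section A.1 specifies. I do not claim that every added hypothesis is necessary. The case $X_i=Y_{i-1}$, which GG allow, is not covered.

Section 2 states the results, Section 3 gives the counterexamples, and Section 4 concludes. The Appendix contains the assumptions and proofs.

## 2. SIZE AND POWER OF THE KERNEL TEST

Write $\varepsilon=h^{d/2}$ and $\mathcal X=(X_1,\dots,X_n)$. Let $A$ be the matrix with zero diagonal and entries

$$a_{ij}=\frac1{n\varepsilon}K\Big(\frac{X_i-X_j}h\Big),\qquad i\ne j.$$

With $\hat e_i=Y_i-m_{\hat\theta}(X_i)$ and $\hat\mu_2=n^{-1}\sum\hat e_i^2$, the statistic is

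$$\hat T_n=\frac{\hat e^\top A\hat e}{\hat\mu_2(2\hat\nu\int K^2)^{1/2}}=\gamma_n\frac{\hat e^\top A\hat e}{v\hat\mu_2},\qquad v^2=2\operatorname{tr}A^2,\quad \gamma_n=\frac{v}{(2\hat\nu\int K^2)^{1/2}}.$$

Here $\hat\nu$ is any positive function of $\mathcal X$, such as GG's $\hat\nu_2$.

The bootstrap statistic $\hat T_n^*$ is computed in the same way from $Y_i^*=m_{\hat\theta}(X_i)+\hat\mu_2^{1/2}e_i^*$. Let $l_\alpha^*$ be its $1-\alpha$ quantile given the data, $l_\alpha$ its unconditional quantile, and $z_\alpha$ the normal quantile. The probability of $\hat T_n>l_\alpha$ is denoted by $\alpha_n$ under $\mathcal H_0$ and by $\beta_n$ under $\mathcal H_1$. Using $l_\alpha^*$ instead gives $\alpha_n^*$ and $\beta_n^*$.

Put $v_0^2=2\int K^2\int\pi^2$ and $K^{(3)}=K*K*K$, and define

$$G_n(y)=1-\Phi(y)-\kappa_n(1-y^2)\phi(y),\qquad \kappa_n=\frac{4K^{(3)}(0)\int\pi^3}{3v_0^3}\,\varepsilon+\frac{\mu_3^2K^2(0)}{\mu_2^3v_0^3\,n\varepsilon},$$

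$$r_n=n\varepsilon C_n^2,\qquad C_n^2=\frac{\int\Delta_n^2\pi^2}{\mu_2v_0}.$$

These are GG's quantities when their $\nu_l$ is read as $\int\pi^l$. That reading agrees with their (A.3), although their text has $\int\pi^{l+1}$. The second term of $\kappa_n$ is $o(\varepsilon)$.

Let $\dot m$ be the gradient of $m_\theta$ at $\theta_0$ or $\theta_1$, according to the hypothesis. Let $\psi$ be the influence function of $\hat\theta$ in Assumption A.2, and let $\Sigma=E\psi(X_1)\psi(X_1)^\top$. Let $J$ and $V$ have rows $n^{-1/2}\dot m(X_i)^\top$ and $n^{-1/2}\psi(X_i)^\top$. Set $M=I-JV^\top$ and $\Delta=(\Delta_n(X_i))_{i\le n}$. The corrected shifts are

$$s_n=\frac\varepsilon{v_0}\int(\dot m^\top\Sigma\dot m-2\psi^\top\dot m)\pi^2,\qquad \tilde r_n=\frac{(M\Delta)^\top A(M\Delta)}{\mu_2v}.\tag{2}$$

For least squares, $s_n=-C_0(m)\varepsilon$, where $C_0(m)$ is GG's constant. They have the opposite sign.

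**Theorem 1.** Fix $x_0>0$ and $0<\alpha<1$.

a. Under $\mathcal H_0$ and Assumptions A.1 and A.2,

$$E\sup_{|x|\le x_0}\big|P(\hat T_n>\gamma_nx\mid\mathcal X)-G_n(x-s_n)\big|=o(\varepsilon),\tag{3}$$

$$l_\alpha^*/\gamma_n=z_\alpha+s_n+\kappa_n(z_\alpha^2-1)+o_P(\varepsilon),\tag{4}$$

$$\alpha_n^*=\alpha+o(\varepsilon)=G_n(l_\alpha^*/\gamma_n-s_n)+o_P(\varepsilon).\tag{5}$$

b. Fix $c_0>0$ and let $\mathcal R=\{\tilde r_n\ge c_0r_n\}$. Under $\mathcal H_1$ and Assumptions A.1–A.3,

$$E\Big[1_{\mathcal R}\sup_{|x|\le x_0}\big|P(\hat T_n>\gamma_nx\mid\mathcal X)-G_n(x-\tilde r_n)\big|\Big]=o(\varepsilon),\tag{6}$$

$$E\Big[1_{\mathcal R}\big|P(\hat T_n>l_\alpha^*\mid\mathcal X)-G_n(l_\alpha^*/\gamma_n-\tilde r_n)\big|\Big]=o(\varepsilon).\tag{7}$$

In (7), $l^*_\alpha/\gamma_n$ may be replaced by $z_\alpha$. If $\Delta_n=c_n\Delta_0$ for a fixed function $\Delta_0$, then $\tilde r_n/r_n\to1$ in probability, so $P(\mathcal R)\to1$ for $c_0<1$.

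The corollary recovers the form of GG's equations (18)–(21).

**Corollary 1.** Suppose that $E\min\{1,|\gamma_n-1|\}=o(\varepsilon)$, as is the case for $\hat\nu=\operatorname{tr}A^2/\int K^2$.

a. Under the conditions of Theorem 1(a), with $s_n$ as in (2),

$$\alpha_n=G_n(l_\alpha-s_n)+o(\varepsilon),\qquad\alpha_n^*=G_n(l_\alpha^*-s_n)+o_P(\varepsilon).$$

b. Under the conditions of Theorem 1(b), if $E\min\{1,(\tilde r_n/r_n-1)^2\}=O(\varepsilon^2)$, then

$$\beta_n=G_n(l_\alpha-r_n)+o(\varepsilon),\qquad\beta_n^*=G_n(l_\alpha^*-r_n)+o_P(\varepsilon).$$

The condition on $\tilde r_n$ holds if the $X_i$ are iid, $d\le4$, $\int|u|^2K(u)\,du<\infty$, $\Delta_n=c_n\Delta_0$, and both $\pi$ and $\Delta_0\pi$ have square-integrable weak gradients.

Some condition on $\gamma_n$ is unavoidable. For $\alpha\neq1/2$, (4) and (5) show that the corollary's formula for $\alpha_n^*$ forces $\gamma_n=1+o_P(\varepsilon)$.

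## 3. COUNTEREXAMPLES TO THE PRINTED STATEMENT

Take $d=1$, $K=\phi$, $h=n^{-1/5}$, $m_\theta\equiv\theta$, and $\alpha=.05$. Each of the sequences $X_i$, $e_i$, and $e_i^*$ is iid $N(0,1)$. In the first two examples the sequences are independent. All three examples satisfy GG's assumptions as worded.

*Example 1 (the null shift).* Let $\hat\theta=\bar Y+an^{-1}\sum X_i(Y_i-\bar Y)$. Assumption A.2 holds with $\psi(x)=1+ax$ and $R_n=-a\sqrt n\,\bar X\bar e$. Thus $s_n=(a^2-1)C_0\varepsilon$, where $C_0=\int\pi^2/v_0$.

Suppose that GG's (19) held for both $a=0$ and $a=1$. Its right side is the same function of $l^*_\alpha$ in both cases, and its left side is $\alpha+o(\varepsilon)$ by (5). The two critical values would then tend to $z_\alpha$ and differ by $o_P(\varepsilon)$. But (4) would give $\gamma_n\to1$ and a difference of $C_0\varepsilon(1+o_P(1))$. This contradiction does not depend on how $\nu_l$ or $\hat\nu_2$ is read.

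*Example 2 (the power shift).* Let $\hat\theta=\bar Y$ and $\Delta_n(x)=c_n\sin(nx)$, with $n\varepsilon c_n^2=\log n$. Then $r_n\asymp\log n$, and GG's (21) predicts $\beta_n^*\to1$ whenever $\hat\nu$ has a positive limit.

The Fourier transform of $\sin(nx)\phi(x)$ consists of Gaussian bumps at $\pm n$, while the kernel contributes the multiplier $e^{-h^2t^2/2}$. Parseval's identity gives $E\Delta^\top A\Delta\to0$. The variance of this U-statistic is $O(r_n^2/n)$, and replacing $\Delta$ by $M\Delta$ changes it by $O_P(\sqrt{\varepsilon r_n})$. Hence $\tilde r_n\to0$ in probability. Equations (A.6)–(A.8) below then give $\beta_n^*\to\alpha$.

*Example 3 (independence).* Let $\hat\theta=\bar Y$ and $e_i=S\operatorname{sign}(X_i)|Z_i|$. Here $S$ is a fair sign and the $Z_i$ are standard normal, all independent of one another and of the design. The errors are iid $N(0,1)$, and each one is independent of the entire design.

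Given $S$, however, the regression function has a fixed jump. Lemma A.3 and Chebyshev's inequality give $\hat e^\top A\hat e/(n\varepsilon)\to(E|Z_1|)^2\int\pi^2$ in probability. The bootstrap law is the same as in Example 1 with $a=0$. So $\alpha_n^*\to1$, whereas the right side of GG's (19) is at most $1/2+o_P(1)$.

## 4. CONCLUSION

Under Assumptions A.1–A.3, the corrected size, power, and bootstrap expansions all follow from one inequality for quadratic polynomials, Lemma A.2. That inequality does not give the $O(h^d)$ remainder stated in GG's Lemma A.1, but the theorem needs only $o(h^{d/2})$. The proof conditions on the design, so autoregressions would need a further argument.

## APPENDIX: ASSUMPTIONS AND PROOFS

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $|\cdot|_4$ is the $\ell^4$ norm of a vector. The operator norm is $\|\cdot\|$ and the $L^q$ norm is $\|\cdot\|_q$. The letters $c$ and $C$ denote positive constants, and $Z\sim N(0,1)$.

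### A.1 Assumptions

*Assumption A.1.*

(a) The $e_i$ are iid with mean 0, variance $\mu_2>0$, and finite sixth moment. The $e_i^*$ are iid from a fixed law with mean 0, variance 1, and finite sixth moment, independently of the data.

(b) The sequence $\{X_i\}$ is strictly stationary, with geometrically decreasing strong mixing coefficients $\alpha(t)$. The joint densities of up to four distinct $X_i$ are bounded by a common constant.

(c) The sequences $\{X_i\}$ and $\{e_i\}$ are independent.

(d) The kernel $K$ is a symmetric density on $\mathbb R^d$, continuous almost everywhere and bounded away from zero near the origin. It is dominated by a bounded, integrable, nonincreasing function of $|u|$.

(e) The bandwidth is nonrandom, with $h\to0$ and $N:=nh^d\to\infty$. In particular, $n^{-1/2}=o(\varepsilon)$.

*Assumption A.2.* Let $\theta$ be $\theta_0$ or $\theta_1$, according to the hypothesis, and let $u_i=Y_i-m_\theta(X_i)$. There is a function $H\ge1$ with $EH^9(X_1)<\infty$ such that the following hold.

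(a) On a fixed ball about $\theta$, the first three parameter derivatives of the model exist and are bounded by $H(x)$.

(b) For some $\psi$ with $|\psi|\le H$,

$$\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum\psi(X_i)u_i+R_n,\qquad P(|R_n|>Cn^{-1/4})\le Cn^{-1/2}.$$

(c) For some $\psi^*$ with $|\psi^*|\le H$,

$$\sqrt n(\hat\theta^*-\hat\theta)=n^{-1/2}\sum\psi^*(X_i)\hat\mu_2^{1/2}e_i^*+R_n^*.$$

With probability $1-O(n^{-1/2})$, the bootstrap probability satisfies $P^*(|R_n^*|>Cn^{-1/4})\le Cn^{-1/2}$.

Under $\mathcal H_0$, $\psi^*=\psi$ is a fixed function. Under $\mathcal H_1$, the two functions may differ and may depend on $n$.

*Assumption A.3.* We have $r_n\to\infty$, $nC_n^6\to0$, $|\Delta_n|\le C_nH$, and $E\psi(X_1)\Delta_n(X_1)=0$.

The additions to GG's hypotheses are the explicit uniformity in A.1(b), A.1(c), the regularity in A.1(d), A.2, and the last two conditions of A.3. For least squares, the last condition says that $m_{\theta_1}$ is the projection of $m$, as GG stipulate.

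Least squares in a linear model with $|\dot m|\le H$ and nonsingular $\Omega=E\dot m\dot m^\top$ satisfies A.2(b) and (c), after multiplying $H$ by a constant. Indeed, $\psi=\Omega^{-1}\dot m$ and $R_n=\{(J^\top J)^{-1}-\Omega^{-1}\}J^\top u$. By the fourth-moment bounds below, the two factors are $O(n^{-3/8})$ and $O(n^{1/8})$ with probability $1-O(n^{-1/2})$. The bootstrap is treated identically.

### A.2 Technical Lemmas

Three groups of textbook facts are used.

**(F1)** Let $\xi$ have iid coordinates with mean 0, variance 1, and finite sixth moment. For nonrandom $b$ and $S$, we have $\|b^\top\xi\|_6\le C|b|$ and $\operatorname{var}(\xi^\top S\xi)\le C|S|^2$. Consequently $E|S\xi|^4\le C|S|^4$.

**(F2)** Under A.1(b), variables bounded by 1 that depend on a past and a future separated by $t$ have covariance at most $4\alpha(t)$ in absolute value. If $Ef(X_1)=0$, $k\in\{2,4\}$, and $q>k$, then $\|\sum_{i\le n}f(X_i)\|_k\le C\sqrt n\|f(X_1)\|_q$ (Doukhan 1994, secs. 1.2 and 1.4).

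**(F3)** Consider Stein's equation $g'(w)-wg(w)=\Psi(w)-E\Psi(Z)$. If $\Psi$ is 1-Lipschitz, its bounded solution has $|g'|\le1$ and $|g''|\le2$. If $\Psi=1_{(-\infty,x]}$, then $wg(w)$ is nondecreasing and bounded by 1 in absolute value (Chen, Goldstein, and Shao 2011, Lemmas 2.3 and 2.4). In the latter case, integration by parts gives $EZg'(Z)=(x^2-1)\phi(x)/3$ (Nourdin and Peccati 2009, eq. 2.20).

For $\xi$ as in (F1), a symmetric matrix $B=(b_{jk})$, and a vector $b=(b_j)$, define

$$Q=\xi^\top B\xi-\operatorname{tr}B+b^\top\xi,\qquad W=2(\xi^\top B^2\xi-\operatorname{tr}B^2)+3(Bb)^\top\xi,$$

$$\omega^2=2\operatorname{tr}B^2+|b|^2,\qquad\chi=4\operatorname{tr}B^3+3b^\top Bb,\qquad\lambda^2=\operatorname{tr}B^4+|Bb|^2,$$

$$I_j=\sum_kb_{jk}^2+b_j^2,\qquad\tau^2=\sum_j(I_j^2+b_{jj}^2).$$

In the next two lemmas, constants depend only on $E\xi_1^6$.

**Lemma A.1.** Let $\omega=1$. Let $f$ satisfy $|f|\le1$ and be either nondecreasing or 1-Lipschitz. If $g$ is a primitive of $f$, then

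$$|EQg(Q)-E(1+W)f(Q)|\le C\tau.$$

*Proof.* Let $B_0$ be $B$ with its diagonal set to zero, and put $S=B_0\xi+b$ and $U=2B_0\xi+b$. The coordinates $S_j$ and $U_j$ do not involve $\xi_j$, and their $L^6$ norms are at most $CI_j^{1/2}$. Obtain $Q_j$ from $Q$ by replacing $\xi_j$ with an independent copy $\xi_j'$. With $\delta_j=\xi_j-\xi_j'$,

$$D_j:=Q-Q_j=\delta_jU_j+b_{jj}(\xi_j^2-\xi_j'^2).$$

Write $\simeq$ for equality up to an error of $L^1$ norm at most $C\tau$. We first show that

$$\sum_j|\delta_jS_j|D_j\simeq0,\qquad\tfrac12\sum_j\delta_jS_jD_j\simeq S^\top U\simeq1+W.\tag{A.1}$$

The last relation holds because $1+W=(B\xi+b)^\top(2B\xi+b)$ and $|B-B_0|\le\tau$. In the other two, we may replace $D_j$ by $\delta_jU_j$, since $\sum I_j\le1$ gives $\sum I_j^{1/2}|b_{jj}|\le\tau$. It remains to prove $\sum\Pi_j\simeq0$ for

$$\Pi_j=\delta_j|\delta_j|\,|S_j|U_j\qquad\text{and for}\qquad\Pi_j=(\delta_j^2/2-1)S_jU_j.$$

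For $k\ne j$, let $\Pi_j^k$ be $\Pi_j$ with $\xi_k$ set to zero. Both $\Pi_j$ and $\Pi_j^k$ integrate to zero over $(\xi_j,\xi_j')$. Hence $E\Pi_j\Pi_k=E(\Pi_j-\Pi_j^k)(\Pi_k-\Pi_k^j)$. Also $\|\Pi_j\|_2\le CI_j$ and $\|\Pi_j-\Pi_j^k\|_2\le C|b_{jk}|I_j^{1/2}$. Therefore

$$E\Big(\sum_j\Pi_j\Big)^2\le C\sum_jI_j^2+C\sum_{j,k}b_{jk}^2(I_j+I_k)\le C\tau^2,$$

which proves (A.1).

Since $EQ=0$, we may take $g(0)=0$, so that $\|g(Q)\|_2\le C$. We have $\|Q-\sum\xi_jS_j\|_2\le C\tau$, and exchanging $\xi_j$ with $\xi_j'$ gives

$$EQg(Q)=\tfrac12\sum_jE\,\delta_jS_j\{g(Q)-g(Q_j)\}+O(\tau).$$

Write $g(Q)-g(Q_j)=D_jf(Q)+\rho_j$. By (A.1), the first part contributes $E(1+W)f(Q)+O(\tau)$.

If $f$ is Lipschitz, then $|\rho_j|\le D_j^2$, and the remainder is at most $C\sum I_j^{3/2}\le C\tau$. If $f$ is nondecreasing, then $|\rho_j|\le D_j\{f(Q)-f(Q_j)\}$. The same exchange and (A.1) then give

$$\sum_jE|\delta_jS_j\rho_j|\le2E\Big[f(Q)\sum_j|\delta_jS_j|D_j\Big]\le C\tau.\qquad\square$$

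**Lemma A.2.** If $\omega=1$, then

$$\sup_x\Big|P(Q\le x)-\Phi(x)+\frac\chi3(x^2-1)\phi(x)\Big|\le C(\lambda^{3/2}+\tau).$$

*Proof.* We have $\lambda\le1$ and $\|W\|_2+|\chi|\le C\lambda$, so we may assume that $\lambda$ is small. Lemma A.1, (F3), and rescaling show that

$$|E\Psi(Q)-E\Psi(\omega Z)|\le C(\lambda+\tau)\tag{A.2}$$

for every 1-Lipschitz $\Psi$ and every pair $(B,b)$ with $1/2\le\omega\le2$.

We claim that, for nondecreasing $f$ with $|f|\le1$,

$$EWf(Q)=\chi\,EZf(Z)+O(\lambda^{3/2}+\tau).\tag{A.3}$$

This is trivial if $\lambda=0$. Otherwise take $t=\pm\lambda^{-1/2}$, so that $\|tB\|\le1$. The polynomial $Q+tW$ has coefficients $(I+2tB)B$ and $(I+3tB)b$. Its parameters satisfy

$$\omega_t=1+t\chi+O(\lambda),\qquad\lambda_t\le C\lambda,\qquad\tau_t\le C(|t|\tau+\lambda).$$

The first follows from $\omega_t^2=1+2t\chi+O(t^2\lambda^2)$, and the second from $\|tB\|\le1$. For the third, each row norm grows by a factor of at most 3, the diagonal of $B^2$ has norm at most $\tau$, and $|tBb|_4^2\le t^2|Bb|^2\le\lambda$.

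Let $\Psi$ be a primitive of $f$. It is convex and 1-Lipschitz, so (A.2) gives

$$\begin{aligned}t\,EWf(Q)&\le E\Psi(Q+tW)-E\Psi(Q)\\&=E\Psi(\omega_tZ)-E\Psi(Z)+O(\lambda+|t|\tau)\\&=t\chi\,EZf(Z)+O(\lambda+|t|\tau).\end{aligned}$$

The last line is Taylor's formula: the derivative of $s\mapsto E\Psi(sZ)$ is $s^{-2}\int yf(y)\phi(y/s)\,dy$, which is Lipschitz on $[1/2,2]$ uniformly in $f$. Dividing by $t$, once for each sign, proves (A.3).

Finally, let $g$ solve Stein's equation for $1_{(-\infty,x]}$. The function $g'(w)=wg(w)-\{\Phi(x)-1_{w\le x}\}$ is a difference of two nondecreasing functions bounded by 1. Applying Lemma A.1 and (A.3) to each gives

$$P(Q\le x)-\Phi(x)=-EWg'(Q)+O(\tau)=-\chi\,EZg'(Z)+O(\lambda^{3/2}+\tau).$$

Now use (F3). $\square$

The remaining lemma concerns only the design. Put

$$H_i=H(X_i),\qquad\hat\pi_i=\varepsilon^{-1}\sum_ja_{ij},\qquad L=\Big\{n^{-1}\sum_i(\hat\pi_i^8+H_i^8)\Big\}^{1/8}\ge1.$$

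A function on $\mathbb R^d$ is identified with its vector of values at the $X_i$.

**Lemma A.3.** Let Assumption A.1 hold, and let $H$ be as in Assumption A.2.

(a) $EL^8\le C$, and $P(v<c)=O(1/n)$ for some $c>0$.

(b) If $|w_i|\le H_i$ for all $i$, then

$$\operatorname{tr}A^4\le C\varepsilon^2L^3,\qquad\sum_i\Big(\sum_ja_{ij}^2\Big)^2\le\frac{CL^2}n,\qquad n^{-1/2}|Aw|\le n^{-1/4}|Aw|_4\le C\varepsilon L^2.$$

(c) For fixed functions $w,w'$ dominated by $H$, in probability,

$$v\to v_0,\qquad\frac{\operatorname{tr}A^3}\varepsilon\to K^{(3)}(0)\int\pi^3,\qquad\frac{w^\top Aw'}{n\varepsilon}\to\int ww'\pi^2.$$

*Proof.* (a) Fix $0<\eta\le1$. Partition $\mathbb R^d$ into half-open cubes of side $\eta h$, and let $N_\ell$ count the observations in cube $\ell$. Suppose that $\{E_\ell\}$ and $\{E_\ell'\}$ are families of disjoint events in a past and a future separated by $t$. Then

$$\Big|\sum_\ell\operatorname{cov}(1_{E_\ell},1_{E'_\ell})\Big|\le4\alpha(t).\tag{A.4}$$

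To see this, apply (F2) to $\sum\sigma_\ell1_{E_\ell}$ and $\sum\sigma_\ell1_{E_\ell'}$, and average over independent signs $\sigma_\ell$.

For $k\le9$, let $\Lambda_k$ be the expected number of sets of $k$ observations lying in one cube. As usual in moment bounds for mixing sequences, split each set at its largest time gap and apply (A.4). The smaller part has $j\le4$ points, so it lies in any given cube with probability at most $Ch^{dj}$. Hence

$$\Lambda_k\le Cn\sum_tt^{k}\alpha(t)+C\sum_{1\le j\le k/2}N^j\Lambda_{k-j},\qquad\Lambda_1=n.$$

Induction gives $\Lambda_k\le CnN^{k-1}$, and so $E\sum N_\ell^k\le CnN^{k-1}$.

By A.1(d), $N\hat\pi_i$ is bounded by the convolution of the counts with a fixed summable sequence, evaluated at the cube of $X_i$. The inequalities of Hölder and Young give $\sum\hat\pi_i^8\le CN^{-8}\sum N_\ell^9$. Thus $EL^8\le C$.

By (F2), with probability $1-O(1/n)$ a fixed bounded set contains half of the observations. This set meets $O(h^{-d})$ cubes, so Cauchy–Schwarz gives $\sum N_\ell(N_\ell-1)\ge cnN-n$. For small $\eta$, distinct points in one cube have $a_{ij}\ge c/(n\varepsilon)$. The lower bound on $v$ follows.

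(b) Since $0\le a_{ij}\le C/(n\varepsilon)$, we have $\sum_ja_{ij}^2\le C\hat\pi_i/n$ and

$$\operatorname{tr}A^4\le\frac{C\varepsilon}n\sum_{i,j}a_{ij}\hat\pi_i\hat\pi_j\le\frac{C\varepsilon^2}n\sum_i\hat\pi_i^3.$$

Jensen's inequality gives

$$|Aw|_4^4\le\varepsilon^3\sum_{i,j}a_{ij}\hat\pi_i^3H_j^4\le\varepsilon^3\sum_{i,j}a_{ij}(\hat\pi_i^7+H_j^7)\le2n\varepsilon^4L^8.$$

(c) Let $f_n$ be the histogram density on the cubes. By (A.4), $E\int(f_n-Ef_n)^2=O(1/N)$. Also $Ef_n\to\pi$ in $L^2$, and $E\int f_n^4=O(1)$ by the count bound. By interpolation, $f_n\to\pi$ in $L^2$ and $L^3$, in probability.

Let $K^+(u)$ and $K^-(u)$ be the supremum and infimum of $K$ on $u+(-2\eta,2\eta)^d$. Apart from repeated indices, which contribute $O_P(1/N)$, the quantity $\varepsilon^{-1}\operatorname{tr}A^3$ lies between the two integrals

$$\iiint K^\pm(u)K^\pm(u')K^\pm(u-u')f_n(x)f_n(x+hu)f_n(x+hu')\,dx\,du\,du'.$$

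By Hölder's inequality and continuity of translation, these tend to $(K^\pm)^{(3)}(0)\int\pi^3$. Now let $\eta\to0$ and use dominated convergence.

The same argument with two factors handles $v^2$. It also handles $w^\top Aw'$ for nonnegative continuous $w,w'$ of compact support. The general case follows by linearity and by approximating first $w$ and then $w'$ in $L^2(\pi)$. The approximation is justified by (b), which gives $|w^\top Aw'|/(n\varepsilon)\le CL^2n^{-1/2}|w|$ when $w'$ is dominated by $H$. $\square$

### A.3 Proof of Theorem 1

Rescale so that $\mu_2=1$. Write $r=r_n$ and $\tilde r=\tilde r_n$, with $\Delta=0$ and $r=\tilde r=0$ under $\mathcal H_0$. Condition on a design in the event

$$\mathcal G=\Big\{v\ge c,\ \ \sum H_i^4\le Cn,\ \ L\le\varepsilon^{-1/6},\ \ |V^\top\Delta|\le1\Big\}.$$

By Lemma A.3(a), (F2), and Assumption A.3,

$$P(\mathcal G^c)\le C(n^{-1}+\varepsilon^{4/3}+C_n^4)=o(\varepsilon).$$

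All $O$ and $o$ terms below are uniform over $\mathcal G$ and $|x|\le x_0$. An error is called *negligible* if it is bounded, uniformly in $x$, by a function of the design whose integral over $\mathcal G$ is $o(\varepsilon)$. In particular, $o(\varepsilon)L^5$ is negligible.

#### A.3.1 Reduction to a Quadratic Polynomial

Put $F=A/v-xI/n$. When $\hat\mu_2>0$, the event $\hat T_n>\gamma_nx$ is the event $\hat e^\top F\hat e>0$. This classical treatment of a ratio of quadratic forms absorbs the studentization.

Let $\tilde J$ be $J$ augmented by columns containing $n^{-1/2}$ times the second parameter derivatives of the model. On $\mathcal G$, the norms $|F|$, $|\tilde J|$, $|V|$, and $\|M\|$ are bounded. Also $|(M\Delta)_i|\le CC_nH_i$, because $nC_n^2\to\infty$ under $\mathcal H_1$. Lemma A.3(b) gives

$$|F\tilde J|+|AJ|+|AV|\le C\varepsilon L^2,\qquad|FM\Delta|+n^{1/4}|FM\Delta|_4\le CL^2\sqrt{\varepsilon r}.\tag{A.5}$$

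By (F1) and A.2(b), the following hold outside an event of negligible conditional probability:

- $|R_n|\le Cn^{-1/4}$;
- $3/4\le|e|^2/n\le5/4$;
- $|Se|\le n^{1/8}|S|$ for each of $S=V^\top$, $FM$, and $\tilde J^\top FM$.

Then $\sqrt n|\hat\theta-\theta|\le Cn^{1/8}$. With $u=e+\Delta$, Taylor's formula gives

$$\hat e=Mu+\tilde J\rho+\zeta,\qquad|\rho|\le Cn^{-1/4},\quad|\zeta|\le Cn^{-5/8}.$$

In particular, $1/2\le\hat\mu_2\le2$ for large $n$. Set $B=M^\top FM$. By (A.5),

$$|\hat e^\top F\hat e-u^\top Bu|\le C\big(n^{-1/8}\varepsilon L^2+n^{-1/4}L^2\sqrt{\varepsilon r}+n^{-1/2}\big)=o(\varepsilon)L^2(1+r).$$

Define $Q$ from $B$, $b=2B\Delta$, and $\xi=e$. Then $u^\top Bu=Q+\tilde s+\tilde r-x+O(n^{-1}+C_n^2)$, where $C_n^2=\varepsilon r/N$ and

$$\tilde s=\frac{\operatorname{tr}M^\top AM}v=\frac{\operatorname{tr}(V^\top V\,J^\top AJ)-2\operatorname{tr}(V^\top AJ)}v=O(\varepsilon L^2).$$

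Consequently, up to negligible errors,

$$P(Q>y_+\mid\mathcal X)\le P(\hat T_n>\gamma_nx\mid\mathcal X)\le P(Q>y_-\mid\mathcal X),\tag{A.6}$$

where $y_\pm=x-\tilde s-\tilde r\pm o(\varepsilon)L^2(1+r)$.

#### A.3.2 Expansion of the Polynomial

The matrix $B-F$ is a sum of three terms of the form $VU^\top$ or $UV^\top$, with $|U|\le C\varepsilon L^2$. The rows of $V$ satisfy $\sum|V_i|^4\le C/n$. Hence $|B-A/v|\le C\varepsilon L^2$, and the diagonal of $B$ has norm at most $C(n^{-1/2}+n^{-1/4}\varepsilon L^2)$.

Together with $\operatorname{tr}A=0$, Lemma A.3(b), and (A.5), this gives

$$2\operatorname{tr}B^2=1+O(\varepsilon^2L^4),\qquad\operatorname{tr}B^3=v^{-3}\operatorname{tr}A^3+O(\varepsilon^2L^4),$$

$$\|B\|^4\le\operatorname{tr}B^4\le C\varepsilon^2L^4,\qquad|b|^2+\sqrt n\,|b|_4^2\le C\varepsilon rL^4.$$

Suppose that $r\le\varepsilon^{-1/4}$. Then $\omega^2=1+O(\varepsilon(\varepsilon+r)L^4)=1+o(1)$, and

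$$\lambda\le C\varepsilon L^3\sqrt{1+r},\qquad|b^\top Bb|\le C\varepsilon^{3/2}rL^5,\qquad\tau\le C(n^{-1/2}+n^{-1/4}\varepsilon+\varepsilon^2)L^4.$$

Let $\tilde G$ be $G_n$ with $\kappa_n$ replaced by $\tilde\kappa=4\operatorname{tr}A^3/(3v^3)=O(\varepsilon L^2)$. Lemma A.2, applied to $Q/\omega$, yields

$$\sup_y|P(Q>\omega y\mid\mathcal X)-\tilde G(y)|=o(\varepsilon)L^5.\tag{A.7}$$

If $b$ is replaced by 0, this holds without any restriction on $r$.

By Lemma A.3(c) and uniform integrability of $L^2$, the difference $\tilde\kappa-\kappa_n$ is negligible. So is $\tilde s-s_n$ under $\mathcal H_0$, since $V^\top V\to\Sigma$ in probability.

#### A.3.3 Proof of (3) and (6)

Under $\mathcal H_0$, we have $\omega=1+O(\varepsilon^2L^4)$, and (3) follows from (A.6) and (A.7).

Under $\mathcal H_1$, work on $\mathcal G\cap\mathcal R$. For large $n$,

$$y_0:=x-\tilde r\le-c_0r/2,\qquad y_\pm=y_0\{1+O(\varepsilon L^2)\}.$$

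If $r\le\varepsilon^{-1/4}$, then, because $r\to\infty$,

$$|G_n(y_\pm/\omega)-G_n(y_0)|\le C\varepsilon rL^4\sup_{|y|\ge c_0r/4}|yG_n'(y)|=o(\varepsilon)L^4.$$

Thus (A.6) and (A.7) give (6).

If $r>\varepsilon^{-1/4}$, then $1-G_n(y_0)=o(\varepsilon)$. Chebyshev's inequality gives

$$P(Q\le y_\pm\mid\mathcal X)\le P(Q-b^\top e\le-c_0r/8\mid\mathcal X)+C\varepsilon L^4/r.$$

The first term is negligible by (A.7) with $b=0$, and the second is negligible because $r\to\infty$. This completes the proof of (6).

For $\Delta_n=c_n\Delta_0$, we have $|(M\Delta-\Delta)_i|\le n^{-1/2}H_i=o(C_n)H_i$. Parts (b) and (c) of Lemma A.3 then give $\tilde r/r\to1$ in probability.

#### A.3.4 Proof of (4), (5), and (7)

Take $x_0>|z_\alpha|+1$. Outside an event of probability $o(\varepsilon)$, the design is in $\mathcal G$, the bound in A.2(c) holds, $\sqrt n|\hat\theta-\theta|\le Cn^{1/8}$, and $1/2\le\hat\mu_2\le2$. Fix such data.

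Expand both $m_{\hat\theta^*}$ and $m_{\hat\theta}$ about $\theta$, and subtract. With bootstrap probability $1-O(n^{-1/2})$,

$$\hat\mu_2^{-1/2}\hat e^*=M^*e^*+\tilde J\rho+\zeta,$$

where $\rho$ and $\zeta$ obey the earlier bounds. Here $M^*$, and $\tilde s^*$ below, are defined using $\psi^*$.

The statistic is scale invariant, so Sections A.3.1 and A.3.2 apply with $\xi=e^*$ and $\Delta=0$. They give

$$P^*(\hat T_n^*>\gamma_nx)=\tilde G(x-\tilde s^*)+o(\varepsilon)L^5.$$

Since $\varepsilon L^5\to0$ and $\tilde G'$ is bounded away from zero near $z_\alpha$, inversion gives

$$l_\alpha^*/\gamma_n=z_\alpha+\tilde s^*+\tilde\kappa(z_\alpha^2-1)+o(\varepsilon)L^5.\tag{A.8}$$

Thus $l_\alpha^*/\gamma_n$ lies between two functions $q_\pm$ of the design alone, each of the form (A.8). These may be substituted for $x$ in (3) and (6).

Under $\mathcal H_0$, we have $\tilde s^*=\tilde s$, and $G_n(q_\pm-s_n)-\alpha$ is negligible. This proves (4) and (5).

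Under $\mathcal H_1$, we have $q_\pm=z_\alpha+O(\varepsilon L^5)$. On $\mathcal R$, the derivative $G_n'(x-\tilde r)$ tends to zero uniformly for $|x|\le x_0$. Hence $G_n(q-\tilde r)=G_n(z_\alpha-\tilde r)+o(\varepsilon)L^5$ for all $q\in[q_-,q_+]$. This proves both versions of (7). $\square$

### A.4 Proof of Corollary 1

Section A.3.4 and $\gamma_n\to1$ show that $\hat T_n^*$ is asymptotically $N(0,1)$, so $l_\alpha\to z_\alpha$. The event $|\gamma_n-1|>1/2$ has probability $o(\varepsilon)$. Off this event, take $x=l_\alpha/\gamma_n$ in (3). Since $G_n$ is uniformly Lipschitz, removing $\gamma_n$ there and in (5) proves part (a).

For part (b), the event $|\tilde r_n/r_n-1|>1/2$ has probability $O(\varepsilon^2)$. Off it, for bounded $x$,

$$|G_n(x-\tilde r_n)-G_n(x-r_n)|\le o(1)\,|\tilde r_n/r_n-1|,$$

and the right side has integral $o(\varepsilon)$. Apply (6) and both versions of (7) with $c_0=1/2$.

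It remains to check the sufficient conditions. For an iid design, the U-statistics $v^2$ and $\Delta_0^\top A\Delta_0/(n\varepsilon)$ have variances $O(n^{-1}+n^{-2}h^{-d})$. Their biases are $O(h^2+n^{-1})$, because for $f=\pi$ and $f=\Delta_0\pi$,

$$0\le\int f^2-\int f(x)f(x+y)\,dx=\tfrac12\|f-f(\cdot+y)\|_2^2\le\tfrac12|y|^2\|\nabla f\|_2^2.$$

On the event $\sum H_i^4\le Cn$, which has probability $1-O(1/n)$, replacing $\Delta$ by $M\Delta$ changes the second statistic by at most $CL^2(w+w^2)$. Here $w=|V^\top\Delta|/(\sqrt nC_n)$. By (F2), $Ew^4=O(n^{-2})$, so Cauchy–Schwarz gives $EL^4w^2=O(1/n)$. Therefore

$$E\min\{1,(\tilde r_n/r_n-1)^2\}=O(n^{-1}+h^4),$$

which is $O(\varepsilon^2)$ for $d\le4$. $\square$
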